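\documentclass[11pt, a4paper]{article}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\opt}{opt}

\title{\textbf{Learning-Augmented Online Sorting\\ by Moving the Smallest Ball}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent In online sorting and online metric TSP, $n$ elements arrive one at a time and must be placed irrevocably in an array of length $n$ so that neighboring elements are close. Olson \cite{olson} showed that, given a predicted position for each element, a deterministic algorithm can be $O(\frac{n}{r})$-consistent and $O(r)$-robust for any $\sqrt n\le r\le n$ without knowing the optimal cost. That proof is a reduction to the $O(\sqrt n)$-competitive algorithms without predictions, and most of the work lies in those algorithms. We give a short proof of the whole result that assumes no earlier theorem. It rests on one rule: when an element lies outside all of the balls we maintain, the smallest ball moves to it and grows in proportion to the distance moved. The optimal cost is never estimated, and there is no recursion on leftover cells. A simpler proof of Bertram's $O(\sqrt n)$ bound for online metric TSP is a special case.
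\end{abstract}

\section{Introduction}
\label{sec:intro}

Online sorting was introduced by Aamand \textit{et al.} \cite{aamand} as a tool for studying online packing. Real numbers $X=x_1,\dots,x_n$ are revealed in turn, and each must be written permanently into an empty cell of an array $A$ of length $n$ before the next is seen. With $d(x,y)=|x-y|$, the cost of the finished array is
\[
c=\sum_{i=1}^{n-1} d(A[i],A[i+1]).
\]
We compare it with $c_{opt}$, the least cost of any ordering of $X$. Online metric TSP \cite{abrahamsen} is the same problem for points of an arbitrary metric space with distance $d$.

\subsection{Related Work}
\label{subsec:related}

Without predictions, the best achievable worst-case ratio $c/c_{opt}$ is $\Theta(\sqrt n)$, both on the line \cite{aamand, abrahamsen} and in general metrics \cite{bertram}. Bercea \textit{et al.} \cite{bercea} introduced the model in which $x_t$ arrives with a predicted index $\hat i_t$, where $\hat i_1,\dots,\hat i_n$ is a permutation of $1,\dots,n$. Let $\hat A$ be the array with $\hat A[\hat i_t]=x_t$, and let $\hat c$ be its cost. An algorithm is \emph{$\alpha$-consistent} if $c\le\alpha\hat c$ on every instance, and \emph{$\beta$-robust} if $c\le\beta c_{opt}$ on every instance. Bercea \textit{et al.} showed that $O(\frac nr)$-consistency with $O(r)$-robustness, for $\sqrt n\le r\le n$, is the optimal tradeoff. Olson \cite{olson} removed their algorithm's need to know $c_{opt}$ by cutting $A$ into blocks of $(\frac nr)^2$ cells, sending each element to its predicted block, and filling each block with the algorithm of Abrahamsen \textit{et al.} \cite{abrahamsen} or of Bertram \cite{bertram}.

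A complete proof along those lines includes the analysis of the subroutine. Bertram's algorithm covers the input by balls of a common radius, which it derives from a minimum spanning tree of the points seen so far. When there are too many balls, it discards them and computes a new radius. The analysis compares spanning trees with the optimum, and pays for these resets by showing that the tree's weight doubles between them. A counting argument shows that half of the elements can be placed in this way. The algorithm then recurses on the scattered empty cells as though they were contiguous, and pays separately for the gaps. The algorithm for the line \cite{abrahamsen} likewise combines doubling with recursion.

\subsection{Contributions}
\label{subsec:contributions}

We reprove Olson's result, for sorting and for all metrics, with a deterministic algorithm that guarantees
\[
c\le\min\Bigl\{140\,\frac nr\,\hat c,\ 105\,r\,c_{opt}\Bigr\}.
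\]
There are two simplifications. The main one is to give each ball its own radius, proportional to the total distance its center has traveled. One bound on the radius then controls both how far elements lie from the center and how far the center drifts. This removes the spanning trees, the estimates of the optimum and the doubling argument. The second is to halve the segments of the array in place when few of them have room. This replaces the half-filling argument, the recursion and the accounting for gaps by a count of segments.

Several ingredients are borrowed. The routing of elements to predicted blocks is Olson's \cite{olson}, building on \cite{bercea}, and the proofs of Claims~\ref{claim:consistent} and~\ref{claim:robust} are a condensed form of that reduction. Filling short segments from left to right with nearby elements, over geometrically shrinking stages, goes back to Aamand \textit{et al.} \cite{aamand}. Attaching balls to segments and using the packing bound \eqref{eq:packing} on their centers is due to Bertram \cite{bertram}; separated centers are also familiar from incremental clustering \cite{charikar}. Moving the center that has traveled least is in the spirit of the \textsc{Balance} algorithm for server problems \cite{manasse}. We are not aware of an earlier use of our rule for the radii.

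\section{Online Sorting With Predictions}
\label{sec:algorithm}

The reader may picture the elements as real numbers and the balls as intervals. However, we use only that $d$ is a metric, so that nothing will need to be repeated in Section~\ref{sec:tsp}.

\subsection{Defining the Algorithm}

Fix $\sqrt n\le r\le n$, and let $s\in\{1,2,4,\dots\}$ satisfy $\frac nr\le s<\frac{2n}{r}$. Cut $A$ into $k=\lceil n/s^2\rceil$ consecutive \emph{blocks} $B_1,\dots,B_k$ of $s^2$ cells, the last possibly shorter. Send $x_t$ to the block containing cell $\hat i_t$. Since the predictions form a permutation, $B_j$ receives exactly $|B_j|$ elements.

Each block works independently, starting when its first element arrives, and goes through \emph{phases} $\ell=s,\frac s2,\dots,2,1$. To begin phase $\ell$, cut the whole block, from its left end, into \emph{segments} of $\ell$ cells, the last possibly shorter. A segment is \emph{open} while it has an empty cell. Give each segment $S$ a ball $\{x: d(x,z_S)\le\rho_S\}$, initially with radius $\rho_S=0$ and with center $z_S$ equal to the first element the block received.

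Phase $\ell$ lasts as long as at least $\ell$ segments are open, so it may end before placing anything. While it lasts, each element $x$ sent to the block is handled as follows.
\begin{enumerate}
\item If no open segment has $x$ in its ball, take an open segment $S$ of smallest radius and set
\[
\rho_S\leftarrow\rho_S+\frac{d(z_S,x)}{\ell},\qquad\text{and then}\qquad z_S\leftarrow x.
\]
\item Put $x$ in the leftmost empty cell of an open segment that has $x$ in its ball.
\end{enumerate}
Ties go to the leftmost segment. Step~1 ensures that Step~2 is possible, and the last phase, $\ell=1$, ends only when the block is full. Hence every element is placed.

\subsection{Cost Analysis}

For a multiset $Y$ of elements, let $\opt(Y)$ be the least cost of an ordering of $Y$. By the triangle inequality, deleting elements from an ordering never increases its cost, so $\opt$ is monotone under inclusion. In particular,
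\begin{equation}
\label{eq:packing}
\text{if $q+1$ points of $Y$ are pairwise at distance at least $\delta$, then } q\delta\le\opt(Y).
\end{equation}
Let $X_j$ be the multiset sent to $B_j$, let $X_{k+1}=\emptyset$, and put $L_j=\opt(X_j\cup X_{j+1})$. Taking $q=1$ in \eqref{eq:packing}, any two elements of $X_j\cup X_{j+1}$ are within distance $L_j$.

\begin{proposition}
\label{prop:radius}
Throughout phase $\ell$ of block $B_j$, every radius is at most $2L_j/\ell$.
\end{proposition}
\begin{proof}
Any two distinct open segments $S,T$ satisfy
\[
d(z_S,z_T)\ge\min\{\rho_S,\rho_T\}.
\]
Indeed, this holds when all radii are zero, and whenever Step~1 changes a ball, the new center lies outside the ball of every other open segment.

Now suppose that Step~1 is about to move the ball of $S$ to $x$. There are at least $\ell$ open segments, their radii are all at least $\rho_S$, and $x$ lies outside all of their balls. So their centers and $x$ are at least $\ell+1$ points of $X_j$ that are pairwise at distance at least $\rho_S$. By \eqref{eq:packing}, $\rho_S\le L_j/\ell$. The step adds $d(z_S,x)/\ell\le L_j/\ell$, so the new radius is at most $2L_j/\ell$.
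\end{proof}

It follows that a segment costs $O(L_j)$ per phase, and it only remains to count segments.

\begin{proposition}
\label{prop:cost}
The finished array has cost $c\le 35s\sum_{j=1}^k L_j$.
\end{proposition}
\begin{proof}
A \emph{run} is the set of cells filled in one segment during one phase, provided it is nonempty. The occupied cells of a segment always form a prefix of it, since both Step~2 and the halving of segments preserve this property. Thus the runs partition $A$ into intervals, each filled from left to right.

Consider a run $y_1,\dots,y_q$ from phase $\ell$ of $B_j$, so that $q\le\ell$. Let $z_i$ be the center of its segment's ball when $y_i$ is placed, and let $\rho$ be the radius at the end of the phase. Radii only grow during a phase, so $d(y_i,z_i)\le\rho$. By Step~1, the center travels a total distance of exactly $\ell\rho$ during the phase. With Proposition~\ref{prop:radius}, this gives
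\[
\sum_{i=1}^{q-1}d(y_i,y_{i+1})\le\sum_{i=1}^{q-1}\bigl(\rho+d(z_i,z_{i+1})+\rho\bigr)\le 3\ell\rho\le 6L_j.
\]
The cell after the run, if there is one, lies in $B_j$ or $B_{j+1}$, so the step to it costs at most $L_j$. Charging $7L_j$ to each run of $B_j$, for every $j$, therefore covers the whole cost of $A$.

A phase has at most as many runs as it has open segments at its start. For phase $s$ this number is at most $s$. Phase $\ell<s$ starts when fewer than $2\ell$ segments of the previous phase are open, and each of these is cut into at most two, so it has fewer than $4\ell$ runs. Hence a block has at most $s+4(\frac s2+\frac s4+\cdots)=5s$ runs.
\end{proof}

\begin{claim}
\label{claim:consistent}
The algorithm is $140\frac nr$-consistent.
\end{claim}
\begin{proof}
The part of $\hat A$ in $B_j\cup B_{j+1}$, with $B_{k+1}=\emptyset$, is an ordering of $X_j\cup X_{j+1}$, so it costs at least $L_j$. Each pair of adjacent cells lies in at most two of these parts. Therefore $\sum_jL_j\le2\hat c$, and Proposition~\ref{prop:cost} gives $c\le70s\,\hat c\le140\frac nr\,\hat c$.
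\end{proof}

\begin{claim}
\label{claim:robust}
The algorithm is $105r$-robust.
\end{claim}
\begin{proof}
By monotonicity $L_j\le c_{opt}$, so Proposition~\ref{prop:cost} gives $c\le35sk\,c_{opt}$. Since $r\ge\sqrt n$, we have $sk\le\frac ns+s\le r+\frac{2n}{r}\le3r$.
\end{proof}

\section{Online Metric TSP With Predictions}
\label{sec:tsp}

Now let the elements come from any metric space $(\mathcal U,d)$. Every center is an element that has already arrived, so the algorithm of Section~\ref{sec:algorithm} needs only distances between revealed elements, and it runs unchanged.

\subsection{Cost Analysis}

\begin{theorem}
\label{thm:main}
For every $n\ge1$ and every $\sqrt n\le r\le n$, there is a deterministic algorithm for online metric TSP with predictions that is given only $n$ and $r$ in advance and is $140\frac nr$-consistent and $105r$-robust.
\end{theorem}
\begin{proof}
Section~\ref{sec:algorithm} used no property of $d$ beyond the metric axioms, so Claims~\ref{claim:consistent} and~\ref{claim:robust} hold in $(\mathcal U,d)$ with the same proofs.
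\end{proof}

For $r=\sqrt n$ there is a single block, and the predictions play no role. Proposition~\ref{prop:cost} then gives $c\le70\sqrt n\,c_{opt}$. This recovers Bertram's theorem \cite{bertram}, with the constant $70$ in place of $52$; we have not tried to optimize constants.

\section{Closing Remarks}
\label{sec:conclusion}

The optimal tradeoff between consistency and robustness can be reached without knowing, or even estimating, the optimal cost. The resulting algorithm is also cheap to run. A block never has more than $2s$ open segments, so placing an element takes $O(\frac nr)$ distance evaluations.

As in \cite{olson}, we rely on the predictions being a permutation, which guarantees that no block overflows. The question raised there about predictions that collide is not addressed by our argument.

\end{document}
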